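\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\nit}[1]{\mathit{#1}}
\newcommand{\bx}{\hfill$\Box$}
\newcommand{\sm}{\smallsetminus}
\newcommand{\res}{\nit{res}}
\newcommand{\CONS}{\nit{CONS}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1:}\ }
\newcommand{\hd}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\stp}[1]{\smallskip\noindent{\em #1}\ }

\title{\bf From Consistency Checking to Causes for a Single Conjunctive Query and Back:\\
A Representation Theorem for Endogenous Databases}
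\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salimi and Bertossi showed that, for some conjunctive queries, computing responsibilities and recognizing most responsible causes are complete for polynomial time with logarithmically many calls to an NP oracle. We show that the complexities of these two problems can be prescribed over a wide range. For a polynomial-time decidable class $\mc F$ of 3-CNF formulas, let $\CONS(\mc F)$ ask whether a formula in $\mc F$ is consistent with a given set of literals. For any two such classes $\mc F\subseteq\mc G$ we construct a single boolean conjunctive query with self-joins. On set databases without exogenous tuples, its responsibility problem is equivalent to $\CONS(\mc G)$, and its problems about most responsible causes and cardinality repairs are equivalent to $\CONS(\mc F)$, under polynomial-time truth-table reductions. Over such databases, every NP search problem with unique solutions is therefore equivalent to the responsibility problem of some conjunctive query. Integer factoring is an example.
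\end{abstract}

\section{Introduction}

A user who is surprised by a query answer may ask which tuples brought it about, and how much each of them matters. Meliou, Gatterbauer, Moore and Suciu \cite{MGMS} made both questions precise, building on the accounts of causation and responsibility in \cite{HP,CH}.

A tuple is an {\em actual cause} for a true query if it becomes indispensable once some other tuples, a {\em contingency set}, have been deleted. Its {\em responsibility} is $1/(k+1)$, where $k$ is the least size of such a set. Only {\em endogenous} tuples may be deleted. The highest responsibility in a database is the inverse of its {\em resilience} \cite{FGIM15}, the least number of deletions that make the query false.

Salimi and Bertossi \cite{SB} connected these notions with database repairs \cite{ABC,LB} and consistency-based diagnosis \cite{Reiter}. They proved that, for every boolean conjunctive query, responsibilities can be computed in $\nit{FP}^{\nit{NP}(\log n)}$ and most responsible causes can be recognized in $P^{\nit{NP}(\log n)}$. Each bound is attained by some query, already when all tuples are endogenous.

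Later work has sought to locate individual queries below these bounds. For queries without self-joins there are dichotomies between PTIME and NP-completeness, under set semantics \cite{FGIM15} (revising \cite{MGMS}) and under bag semantics \cite{MG}. For queries with self-joins, set semantics has partial classifications \cite{FGIM20} and a general sufficient condition for hardness \cite{MG}. Under bag semantics, resilience has a dichotomy for unions of incidence-acyclic queries \cite{BSL} and for unions over one binary predicate \cite{BS}. Regular path queries are treated in \cite{AGMM,MSL}. Every query classified in these papers is tractable or NP-hard.

We ask instead {\em which computational problems are responsibility problems}. Our answer is in terms of the basic test of consistency-based diagnosis: is a system description consistent with an observation? Let $\CONS(\mc F)$ be this test for a class $\mc F$ of descriptions in 3-CNF, with sets of literals as observations. The results are as follows. They concern data complexity, set semantics, and {\em instances without exogenous tuples}.

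\smallskip\noindent
1. For all polynomial-time decidable classes $\mc F\subseteq\mc G$ there is one boolean conjunctive query whose responsibility problem is equivalent to $\CONS(\mc G)$, while most responsible causes, resilience and cardinality-repair checking are equivalent to $\CONS(\mc F)$ (Theorem~\ref{thm:main}). The equivalences are under polynomial-time truth-table reductions. Up to this choice of reductions, the completeness results of \cite{SB} are the case in which both classes contain all formulas.

\smallskip\noindent
2. For every NP search problem with polynomially many solutions per input, listing the solutions is Turing equivalent to the responsibility problem of some conjunctive query (Corollary~\ref{cor:search}). In particular, there is a fixed query for which computing responsibilities is equivalent to factoring integers.

\smallskip\noindent
3. All these responsibility problems also occur for queries whose resilience and most responsible causes are computable in polynomial time. As a by-product, if $P\ne\nit{NP}$, responsibility has no dichotomy even among those queries (Corollary~\ref{cor:ladner}).

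\smallskip
The difficult direction is the upper bound, which must hold for all databases. A database may encode only fragments of a formula in $\mc F$, or many formulas glued together, and these can be much harder than $\CONS(\mc F)$. Our main device is a network in which Boolean choices reach a clause only if a whole formula of $\mc F$ is being enforced.

The closest precedent we know for this kind of theorem is the representation of NP by fragments of SNP, due to Feder and Vardi \cite{FV} (see also \cite{BM}). From there we take the idea of checking a computation tableau by local rules. Conjunctive queries lack the inequalities or negations used in such checks. We replace them by a counting argument related to {\em domination} \cite{MGMS,FGIM15}. Computing a responsibility by guessing the match that survives goes back to \cite{MGMS}, and making deletions expensive by replication appears in \cite{LB,SB}.

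Section~\ref{sec:prel} fixes notation. Section~\ref{sec:union} turns unions into single queries. Section~\ref{sec:keyed} represents clauses over keyed records by tuple deletions, and Section~\ref{sec:sd} represents consistency checking by such clauses. Section~\ref{sec:compl} contains the complexity results, and Section~\ref{sec:disc} discusses their limits. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prel}

An instance $D$ is a finite set of ground atoms, also called tuples. A {\em boolean conjunctive query} (BCQ) is an existentially closed conjunction of atoms, and a UBCQ is a disjunction of BCQs. We use no constants or built-ins in queries, and often omit the quantifiers. A {\em match} of a BCQ is the set of tuples obtained from its atoms by assigning constants to its variables. A BCQ is {\em linear} if its atoms can be ordered so that each variable occurs in consecutive atoms.

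\hd{Causality and Responsibility.}
Throughout, all tuples of an input instance are endogenous. A {\em contingency set} for $t\in D$ and a query $\mc Q$ is a set $\Gamma\subseteq D$ with $D\sm\Gamma\models\mc Q$ and $D\sm(\Gamma\cup\{t\})\not\models\mc Q$. The responsibility $\rho_D(t)$ is $1/(1+|\Gamma|)$ for a smallest such $\Gamma$, and $0$ if there is none. As in \cite{SB}, $\mc{RPD}(\mc Q)$ asks whether $\rho_D(t)$ exceeds a given bound in $\{0,1,\frac12,\frac13,\dots\}$. The problem $\mc{MRCD}(\mc Q)$ asks whether $\rho_D(t)$ is positive and maximum in $D$.

\hd{Database Repairs.}
A {\em solution} for $\mc Q$ and $D$ is a set $\Gamma\subseteq D$ with $D\sm\Gamma\not\models\mc Q$. The {\em C-repairs} of $D$ wrt.\ the denial constraint $\kappa(\mc Q)=\neg\mc Q$ are the complements of the minimum solutions. For a set $X\subseteq D$ of {\em protected} tuples, $\res_{\mc Q}(D,X)$ is the least size of a solution disjoint from $X$, or $\infty$ if there is none. The resilience is $\res_{\mc Q}(D)=\res_{\mc Q}(D,\emptyset)$. The following facts are standard \cite{MGMS,SB}.

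\begin{lemma}\label{lem:basic}
Let $D\models\mc Q$ and $t\in D$. (a) The least size of a contingency set for $t$ is the minimum of $\res_{\mc Q}(D\sm\{t\},W\sm\{t\})$ over the matches $W$ with $t\in W\subseteq D$. (b) The highest responsibility is $1/\res_{\mc Q}(D)$. It is attained by $t$ iff $t$ lies in a minimum solution, iff $\res_{\mc Q}(D\sm\{t\})<\res_{\mc Q}(D)$.\bx
\end{lemma}

\hd{Consistency-Based Diagnosis.}
A {\em system description} is here a non-empty conjunction $\varphi$ of propositional clauses with one to three literals each. An {\em observation} is a set $\alpha$ of literals over its variables. For a class $\mc F$ of descriptions,
\[
\CONS(\mc F)=\{(\varphi,\alpha)\mid \varphi\in\mc F \text{ and } \varphi\wedge\textstyle\bigwedge\alpha \text{ is satisfiable}\}.
\]
No closure property is required of $\mc F$.

\hd{Reductions.}
We write $A\le_{tt}B$ if the decision or function problem $A$ can be solved in polynomial time with non-adaptive calls to $B$, and $A\equiv_{tt}B$ if this holds in both directions.

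\section{Conjunctive Queries From Unions}\label{sec:union}

Call a BCQ {\em nested} if it has no self-joins and no nullary atoms, and the variable sets of its atoms form a chain under inclusion. Let $U=q_1\vee\dots\vee q_m$ be a union of nested BCQs, with no predicate common to all the disjuncts. We simulate $U$ by one BCQ.

Choose a prime $n>2^{m+1}$. Give each predicate $R$ a version $\hat R$ with $n$ additional leading arguments. For $\bar u=(u_0,\dots,u_{n-1})$ and $c\in\mathbb Z_n$, let $\bar u^c=(u_c,\dots,u_{c+n-1})$ be its rotation by $c$. Let $q_i[\bar u^c]$ be a copy of $q_i$ on fresh variables, with each $R(\bar x)$ replaced by $\hat R(\bar u^c,\bar x)$. Define
\[
E=\{(i,c)\in[m]\times\mathbb Z_n\mid c\ne 2^j \text{ for all } j\in[m]\sm\{i\}\},
\qquad
\hat U=\bigwedge_{(i,c)\in E}q_i[\bar u^c].
\]
Thus $\hat U$ asks for $q_j$ alone at rotation $2^j$, and for all the disjuncts at every other rotation. It is connected and linear: list its atoms copy by copy, by increasing variable sets.

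A set of tuples is {\em small} for a UBCQ if it is contained in a match of one disjunct. That match need not be contained in the instance at hand.

\begin{proposition}\label{pro:union}
For $U$ as above: (a) Resilience for $\hat U$ is $\le_{tt}$-reducible to resilience for $U$. Responsibility for $\hat U$ is $\le_{tt}$-reducible to computing $\res_U(D,X)$ for small $X$. (b) From an instance $D\models U$ one can compute in polynomial time an instance $\hat D$ that contains a copy of $D$. The minimum solutions for $\hat U$ and $\hat D$ are the copies of those for $U$ and $D$, and every actual cause in $D$ keeps its responsibility.\bx
\end{proposition}

\begin{example}
The idea can be seen with two rotations. For $A(x)\vee B(y)$, consider $\hat A(u_0,u_1,x)\wedge\hat B(u_1,u_0,y)$. Suppose that very many $\hat A$-tuples and $\hat B$-tuples begin with $(b,a)$. A minimum solution then deletes the tuples of both predicates that begin with $(a,b)$, as it would for the union. For more disjuncts, the choice of $E$ ensures that only the whole union and its single disjuncts have to be considered. This matters because a partial union can be harder than $U$.\bx
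\end{example}

\section{Causes From Keyed Clauses}\label{sec:keyed}

We now introduce an intermediate problem, in which propositional variables are attached to records with keys.

\begin{definition}\label{def:system}
A {\em clause system} $\Sigma$ has finitely many node types and rules.

(a) A {\em node type} $\tau$ has an arity, a positive key length, a finite set of Boolean variables, and at least two {\em allowed assignments} to them. A {\em node} is a pair $(\tau,\bar a)$, with $\bar a$ a sequence of constants of that arity, its {\em fields}. It has its own copy of the variables. Its {\em key} is the prefix of $\bar a$ of the key length.

(b) A {\em rule} has the form $\ell(\tau,\bar x)\vee\ell'(\tau',\bar y)$, where $\ell,\ell'$ are literals of $\tau,\tau'$, and $\bar x,\bar y$ are sequences of first-order variables. Repeated variables express equalities between fields. A rule may have a {\em guard}, which is an unguarded rule with variables from $\bar x,\bar y$ substituted for its own. Assigning constants to $\bar x,\bar y$ gives a {\em rule instance}, a binary clause on two nodes.

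(c) A {\em $\Sigma$-formula} $\Psi$ consists of finitely many nodes, with unit clauses and rule instances on them. A model gives each node an allowed assignment and satisfies the clauses. A rule instance is {\em covered} if its nodes belong to $\Psi$, and $\Psi$ contains the instance itself or one of its literals as a unit clause.

(d) $\Psi$ is {\em admissible} if the nodes that occur in its rule instances have distinct keys, and the guards of its rule instances are covered. It is {\em strict} if all its nodes have distinct keys, and those guards are themselves in $\Psi$.\bx
\end{definition}

\begin{example}
Keys can be enforced without inequalities. Consider the union of the queries $Z_i(x)\wedge N_0(x,y)\wedge N_1(x,y)$, for $i=1,2$, and an instance that contains $Z_1(a)$ and $Z_2(a)$. If there is one pair $N_0(a,b),N_1(a,b)$, a minimum solution deletes one of its members, and so chooses a bit. If there are two or more such pairs, deleting $Z_1(a)$ and $Z_2(a)$ is optimal, and no choice has to be made.\bx
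\end{example}

We associate a UBCQ $U_\Sigma$ with $\Sigma$. All its atoms have the same variable $v$ as an additional first argument, which we do not display.

\hd{Groups.}
A group type $T$ has a set of at least two {\em states}, and a predicate $N_{T,s}$ for each state $s$. The {\em group} $(T,\bar a)$ consists of the tuples $N_{T,s}(\bar a)$. Groups are either blocks or links.

Each node has two {\em blocks}, with its fields as arguments. The states of its {\em core} are the allowed assignments. The states of its {\em shell} are all the assignments to new variables $b_\ell$, one for each literal $\ell$ of the node. Each key has two {\em flag} tuples for cores and two for shells. Their predicates depend on the key length, but not on the node type. We use two sorts of blocks because Lemma~\ref{lem:basic}(a) may protect a flag of one sort.

In a given instance, a group is {\em void} if at least two of its tuples are absent, or if it is a block and both its flags are absent. Otherwise it is {\em full}, if none of its tuples is absent, or {\em in state $s$}, if just the tuple for $s$ is absent.

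The states of a {\em link} are numbers. Each state $p$ makes an assertion about one group, the {\em $p$-target} of the link.
\begin{itemize}
\item For each node and each of its literals $\ell$ there is an {\em inner link}, with the fields of the node as arguments. State 1 asserts $\neg b_\ell$ of the shell, and state 2 asserts $\ell$ of the core.
\item For each rule instance $\ell\vee\ell'$ there is a {\em rule link}, whose arguments are the values of the distinct variables of the rule. State 1 asserts $b_\ell$ of the first shell, and state 2 asserts $b_{\ell'}$ of the second.
\item The {\em support} of an unguarded instance $\ell\vee\ell'$ is the list of seven groups formed by its rule link, the inner links for $\ell$ and $\ell'$, the two shells and the two cores. The rule link of a guarded instance has further states $3,\dots,9$. State $2+j$ asserts that the $j$th group in the support of the guard is void.
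\end{itemize}
A void target satisfies every assertion. An assertion that the target is void is violated by every state of the target.

\hd{The query.}
For a group $g$ with variables as arguments, let $\nit{Full}(g)$ be the conjunction of its atoms, and let $\nit{St}_s(g)$ omit the atom for $s$. For a block, both conjunctions also contain a flag atom, and we form a separate disjunct for each of the two flags. There are nine further atoms $G_1,\dots,G_9$, the {\em roots}, whose only argument is $v$. The disjuncts of $U_\Sigma$ are
\begin{align}
&\nit{Full}(g), \label{eq:full}\\
&\textstyle\bigwedge_{p'\ne p}G_{p'}\ \wedge\ \nit{St}_p(l)\ \wedge\ \nit{St}_s(g). \label{eq:conf}
\end{align}
In (\ref{eq:full}), $g$ ranges over the group types, with distinct variables as arguments. In (\ref{eq:conf}), $l$ ranges in the same way over the link types, $p$ is a state of $l$, $g$ is its $p$-target, and $s$ is a state of $g$ that violates the assertion. All these disjuncts are nested. When all roots are present, $U_\Sigma$ is false iff no group is full and the assertion of every non-void link holds.

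\begin{proposition}\label{pro:keyed}
Let $\Sigma$ be a clause system and $U=U_\Sigma$.

(a) Computing $\res_U(D,X)$ for small $X$ is $\le_{tt}$-reducible to the satisfiability of admissible $\Sigma$-formulas.

(b) From a strict $\Sigma$-formula $\Psi$ one can compute in polynomial time an instance $D$ with a single value of $v$, a number $B\ge1$, tuples $t_0,t_1\in D$, and a solution $\Gamma_1$ of size $B+1$, as follows. The resilience is $B$ if $\Psi$ is satisfiable, and $B+1$ otherwise. Tuple $t_0$ lies in a minimum solution. Tuple $t_1$ lies in a minimum solution iff $\Psi$ is unsatisfiable.\bx
\end{proposition}

\section{Keyed Clauses From System Descriptions}\label{sec:sd}

Fix a polynomial-time decidable class $\mc F$ of descriptions. The clause system $\Sigma_{\mc F}$ has two parts. The first represents a description by a network of Horn constraints. The second can force a variable of the network to take a value, but only after checking that the whole network is there.

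\subsection{Networks}

A {\em register} $r$ is a pair of Boolean variables $r^0,r^1$, subject to $\neg r^0\vee\neg r^1$. It has {\em value} $b$ if $r^b$ is true, and is {\em empty} if both are false. There are three kinds of network nodes. Their allowed assignments are given by these clauses and by the following ones.
\begin{itemize}
\item A {\em pad} has one register and no further constraint.
\item A {\em switch} has a control $k$, an input $x$ and an output $y$. Input and output agree if the control is non-empty: $k^b\wedge x^c\to y^c$ and $k^b\wedge y^c\to x^c$, for $b,c\in\{0,1\}$.
\item A {\em test} has three registers and forbids one triple of values, given by its type: $\neg x^a\vee\neg y^b\vee\neg z^c$.
\end{itemize}
A network node has seven fields: a name, which is its key, and a left and a right pointer for each of up to three registers. For each side of each register, the type either declares that there is no neighbor or gives the register number of the neighbor.

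Register $r$ is {\em joined} to a register $r'$ on its right if the two types declare this, the right pointer of $r$ is the name of the node of $r'$, and the left pointer of $r'$ is the name of the node of $r$. For each such {\em joint} there are four instances of unguarded rules, $\neg r^b\vee r'^b$ and $r^b\vee\neg r'^b$ for $b=0,1$. These are finitely many rules, the {\em joint rules}. In an admissible formula, the instances of joint rules give each register at most one neighbor on each side.

Let $\varphi$ have variables $y_1,\dots,y_K$. Repeat literals so that each clause has three. The network $N(\varphi)$ has a switch $(i,j)$ for all $i,j\in[K]$, a test for each clause, which forbids its falsifying values, and $i$ pads for each $i\in[K]$. Its registers are arranged in $K$ {\em chains}. Chain $i$ consists, in this order, of:
\begin{enumerate}
\item the registers of its $i$ pads, the first of which we call $r_i$;
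\item the controls of the switches $(1,i),\dots,(K,i)$;
\item the input and then the output of each of the switches $(i,1),\dots,(i,K)$;
\item the test registers for the occurrences of $y_i$.
\end{enumerate}
Consecutive registers are joined, except for the input and output of one switch. The types declare exactly these joints. Names and unused pointers are distinct constants.

\begin{example}
Suppose that $r_1,\dots,r_K$ all have values. Then all controls are non-empty, each value travels along its whole chain, and the tests enforce $\varphi$. If some $r_j$ is empty, then on every chain $i$ the switch $(i,j)$ separates $r_i$ from the tests.\bx
\end{example}

A {\em copy} of $N(\varphi)$ in a formula $\Psi$ is a substitution $h$ of constants for the constants of $N(\varphi)$ that sends every joint clause to a covered instance. It acts on nodes and registers, and preserves types. It need not be injective.

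\subsection{Certificates}

Let $\Lambda(\varphi,i)$ be a list of the joint clauses of $N(\varphi)$, computable in polynomial time, that begins with a clause whose first node is the pad of $r_i$. An entry consists of a joint rule and fourteen constants, the fields of its two nodes.

We use a deterministic machine $M$ on a finite tape. It gets stuck if it tries to leave the tape. Each tape position has a read-only track, which is blank or names a joint rule, a track with a subset of $[14]$ of {\em marks}, and a work track. Starting at the first position, $M$ checks that there are no marks, that the work track holds a pair $(\varphi,i)$ with $\varphi\in\mc F$ and $y_i$ a variable of $\varphi$, and that the read-only track lists the rules of $\Lambda(\varphi,i)$. Both tracks are padded with blanks. If a check fails, it rejects. Otherwise, for each constant of $N(\varphi)$ in turn, it marks all occurrences of that constant in $\Lambda(\varphi,i)$, and then erases the marks. Finally it accepts at the first position. Polynomial time and tape length suffice.

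Write a configuration as a word in which the scanned letter carries the state, and exactly the last letter carries an end mark. Fix a nondeterministic finite automaton that reads pairs of letters and accepts exactly the pairs of consecutive configurations. We take it to have one initial state $s_0$, with no incoming transitions, and one final state $f\ne s_0$, with no outgoing transitions.

For each letter there is a node type. Its nodes are called {\em cells}. A cell has fields $\nit{row}$, $\nit{col}$, $\nit{next}$, $\nit{first}$, $\nit{succ}$, $\nit{pred}$ and $\nit{data}$. Here $\nit{row}$, $\nit{succ}$ and $\nit{pred}$ are pairs of constants, $\nit{data}$ consists of fourteen constants, and the others are single constants. The key is $(\nit{row},\nit{col})$. A cell has variables $\nit{in}_s$ and $\nit{out}_s$ for each automaton state $s$, and all assignments are allowed.

Suppose the letter of a cell $c$ names a joint rule whose first node type is a pad. Then $r(c)$ denotes the register of the node that has this type and the first seven data constants as its fields. The remaining rules of $\Sigma_{\mc F}$ are as follows.
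\begin{description}
\item[(V1)] $r(c)^0\vee\nit{out}_{s_0}(c)$, if the letter of $c$ carries the start state of $M$ and $\nit{col}(c)=\nit{first}(c)$.
\item[(V2)] $\nit{out}_s(c)\to\nit{in}_{s'}(d)$, if the automaton can go from $s$ to $s'$ on the letters of $c$ and $d$; $\nit{succ}(c)=\nit{row}(d)$; $\nit{pred}(d)=\nit{row}(c)$; the cells agree on $\nit{col}$, $\nit{next}$, $\nit{first}$ and $\nit{data}$; and each data field marked by the letter of $c$ equals the second component of $\nit{row}(c)$. If that letter names a joint rule, the data must form an instance of it, and this instance is the guard.
\item[(V3)] $\nit{in}_s(d)\to\nit{out}_s(c)$, for $s\notin\{s_0,f\}$, if $\nit{succ}(c)=\nit{row}(d)$, $\nit{pred}(d)=\nit{row}(c)$, $\nit{col}(c)=\nit{next}(d)$ and $\nit{first}(c)=\nit{first}(d)$.
\item[(V4)] $\nit{in}_f(d)\to\nit{out}_{s_0}(c)$, if $\nit{row}(c)=\nit{row}(d)$ and $\nit{col}(c)=\nit{first}(c)=\nit{first}(d)$.
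\item[(V5)] $\nit{out}_{s_0}(c)\to r(c)^1$, if the letter of $c$ carries the accepting state of $M$.
\end{description}
Rules (V1) and (V5) exist only for letters for which $r(c)$ is defined. All the conditions are choices of types or equalities between fields, as Definition~\ref{def:system} requires.

A {\em certificate} consists of an instance $r^0\vee x$ of (V1), an instance $x'\to r'^1$ of (V5), and a path of implications (V2)--(V4) from $x$ to $x'$. It entails $r^0\vee r'^1$.

\begin{lemma}\label{lem:cert}
(a) For a certificate in an admissible formula, $r=r'$. From it one can compute in polynomial time some $\varphi\in\mc F$, an index $i$, and a copy $h$ of $N(\varphi)$ with $h(r_i)=r$. (b) Given $\varphi\in\mc F$ and $i$, one can construct in polynomial time a certificate for $r_i^0\vee r_i^1$ whose cells have distinct, fresh keys and whose guards are joint clauses of $N(\varphi)$.\bx
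\end{lemma}

\begin{proposition}\label{pro:sd}
(a) The satisfiability of admissible $\Sigma_{\mc F}$-formulas is $\le_{tt}$-reducible to $\CONS(\mc F)$. (b) From $\varphi\in\mc F$ and an observation $\alpha$ one can compute in polynomial time a strict $\Sigma_{\mc F}$-formula that is satisfiable iff $(\varphi,\alpha)\in\CONS(\mc F)$.\bx
\end{proposition}

\section{Complexity Results}\label{sec:compl}

We can now combine the three constructions. Most responsible causes can always be read off from the responsibilities, so the second problem is at least as hard as the first. The inclusion between the two classes below reflects this.

\begin{theorem}\label{thm:main}
Let $\mc F\subseteq\mc G$ be polynomial-time decidable classes of system descriptions. From algorithms that decide them in polynomial time, one can compute a connected, linear BCQ $\mc Q$, with self-joins and without constants or built-ins, such that the following holds on set instances without exogenous tuples.
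\begin{enumerate}
\item[(a)] $\mc{RPD}(\mc Q)$ and the computation of responsibilities are $\equiv_{tt}$-equivalent to $\CONS(\mc G)$. Moreover, $\CONS(\mc G)$ is polynomial-time many-one reducible to $\mc{RPD}(\mc Q)$.
\item[(b)] $\mc{MRCD}(\mc Q)$, the computation of the highest responsibility (or of the resilience), and C-repair checking wrt.\ $\kappa(\mc Q)$ are $\equiv_{tt}$-equivalent to $\CONS(\mc F)$.\bx
\end{enumerate}
\end{theorem}

\begin{example}
Take any polynomial-time decidable class of graphs. Let $\mc F=\mc G$ consist of their usual 3-coloring formulas, with one variable for each vertex and color. Observations amount to lists of permitted colors. Responsibility for $\mc Q$ is then equivalent to list 3-coloring on that class.\bx
\end{example}

The theorem also applies to search problems with few solutions. Let $R(x,y)$ be a polynomial-time decidable relation in which $|y|$ is a fixed polynomial in $|x|$. Suppose that each $x$ has at most polynomially many solutions $y$.

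\begin{corollary}\label{cor:search}
For every such $R$ there are BCQs $\mc Q_1,\mc Q_2$ with the following properties on instances without exogenous tuples. For $\mc Q_1$, all the problems in Theorem~\ref{thm:main} are polynomial-time Turing equivalent to listing the solutions of a given $x$. For $\mc Q_2$, this holds for the problems in (a), while those in (b) are solvable in polynomial time. If solutions are unique, the equivalences are truth-table equivalences.\bx
\end{corollary}

\begin{corollary}\label{cor:fact}
There is a BCQ $\mc Q$ for which, on instances without exogenous tuples, all the problems in Theorem~\ref{thm:main} are $\equiv_{tt}$-equivalent to integer factoring. On those instances, $\mc{RPD}(\mc Q)$ and $\mc{MRCD}(\mc Q)$ belong to $\nit{NP}\cap\nit{coNP}\cap\nit{BQP}$, and they are in PTIME iff integers can be factored in polynomial time.\bx
\end{corollary}

Taking $\mc F=\emptyset$ shows that a polynomial-time algorithm for repairs says little about responsibility.

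\begin{corollary}\label{cor:ladder}
Assume $P\ne\nit{NP}$, and consider instances without exogenous tuples. Among the BCQs whose resilience and most responsible causes are computable in polynomial time: (a) there is one for which $\mc{RPD}$ is neither in PTIME nor NP-hard; (b) no algorithm separates those for which $\mc{RPD}$ is in PTIME from those for which it is NP-complete.\bx
\end{corollary}

\begin{rmk}\label{rem:self}
Some restriction on the represented problems is to be expected. A smallest contingency set can be found with an oracle for $\mc{RPD}$, by repeatedly deleting a tuple that lowers its size. Suppose a language $L$ is many-one reducible to $\mc{RPD}(\mc Q)$, which in turn is Turing reducible to $L$. Then $L$ has NP witnesses that can be found with an oracle for $L$. Bellare and Goldwasser \cite{BG} proved that some language in NP has no such witnesses, if deterministic and nondeterministic double-exponential time differ. Under that assumption, Theorem~\ref{thm:main}(a) does not extend to all languages in NP.\bx
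\end{rmk}

\section{Discussion and Conclusions}\label{sec:disc}

In \cite{SB}, causality problems are translated into diagnosis problems. We have gone in the opposite direction for the consistency test of propositional diagnosis, and have preserved its complexity class by class. A list of all the tractable conjunctive queries, for endogenous instances, would have to settle whether factoring is in polynomial time. Several questions remain.

\hd{Exogenous tuples and bags.}
The problems in \cite{SB} allow the input to declare any set of tuples exogenous. Our lower bounds hold for that version too. Our upper bounds do not cover it, because they need flags and roots that can be deleted cheaply. For the same reason they do not apply under bag semantics, and they do not conflict with the dichotomy conjectured in \cite{BSL}.

\hd{An exact characterization.}
We have not shown that every responsibility problem is equivalent to some $\CONS(\mc F)$. It would be interesting to close the gap between Theorem~\ref{thm:main} and the necessary condition in Remark~\ref{rem:self}. Graph isomorphism is a natural test case.

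\hd{Small arities.}
The queries constructed here are very large, and Section~\ref{sec:union} uses predicates of high arity. The classification of binary conjunctive queries begun in \cite{FGIM20} is therefore unaffected.

\begin{thebibliography}{99}\small
\bibitem{AKS} M. Agrawal, N. Kayal and N. Saxena. PRIMES is in P. {\em Annals of Mathematics} 160(2), 2004.
\bibitem{AGMM} A. Amarilli, W. Gatterbauer, N. Makhija and M. Monet. Resilience for regular path queries: towards a complexity classification. PODS 2025.
\bibitem{ABC} M. Arenas, L. Bertossi and J. Chomicki. Consistent query answers in inconsistent databases. PODS 1999.
\bibitem{BM} A. Barsukov and F. Madelaine. On guarded extensions of MMSNP. arXiv:2305.04234.
\bibitem{BG} M. Bellare and S. Goldwasser. The complexity of decision versus search. {\em SIAM J. Computing} 23(1), 1994.
\bibitem{BS} M. Bodirsky and \v Z. Semani\v sinov\'a. The complexity of resilience for digraph queries. arXiv:2601.05346.
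\bibitem{BSL} M. Bodirsky, \v Z. Semani\v sinov\'a and C. Lutz. The complexity of resilience problems via valued constraint satisfaction. LICS 2024; arXiv:2309.15654.
\bibitem{CH} H. Chockler and J. Halpern. Responsibility and blame: a structural-model approach. {\em JAIR} 22, 2004.
\bibitem{FV} T. Feder and M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. {\em SIAM J. Computing} 28(1), 1998.
\bibitem{FGIM15} C. Freire, W. Gatterbauer, N. Immerman and A. Meliou. The complexity of resilience and responsibility for self-join-free conjunctive queries. {\em PVLDB} 9(3), 2015.
\bibitem{FGIM20} C. Freire, W. Gatterbauer, N. Immerman and A. Meliou. New results for the complexity of resilience for binary conjunctive queries with self-joins. PODS 2020.
\bibitem{HP} J. Halpern and J. Pearl. Causes and explanations: a structural-model approach. Part I. {\em British J. Philosophy of Science} 56(4), 2005.
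\bibitem{Ladner} R. Ladner. On the structure of polynomial time reducibility. {\em J. ACM} 22(1), 1975.
\bibitem{LB} A. Lopatenko and L. Bertossi. Complexity of consistent query answering in databases under cardinality-based and incremental repair semantics. ICDT 2007.
\bibitem{MSL} J. Ma, Y. Shao and Y. Liu. A structural classification of resilience for $aRc\mid ba$. arXiv:2612.35365.
\bibitem{MG} N. Makhija and W. Gatterbauer. A unified approach for resilience and causal responsibility with integer linear programming (ILP) and LP relaxations. {\em Proc. ACM Manag. Data} 1(4), 2023.
\bibitem{MGMS} A. Meliou, W. Gatterbauer, K. Moore and D. Suciu. The complexity of causality and responsibility for query answers and non-answers. {\em PVLDB} 4(1), 2010.
\bibitem{Reiter} R. Reiter. A theory of diagnosis from first principles. {\em Artificial Intelligence} 32(1), 1987.
\bibitem{SB} B. Salimi and L. Bertossi. From causes for database queries to repairs and model-based diagnosis and back. ICDT 2015; arXiv:1412.4311.
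\bibitem{Shor} P. Shor. Polynomial-time algorithms for prime factorization and discrete logarithms on a quantum computer. {\em SIAM J. Computing} 26(5), 1997.
\end{thebibliography}

\appendix
\section{Appendix: Proofs of Results}

\pf{Lemma~\ref{lem:basic}}
A set $\Gamma$ is a contingency set for $t$ iff $\Gamma\cup\{t\}$ is a solution and $\Gamma$ avoids some match in $D$. Such a match must contain $t$. This gives (a). It also shows that $1/\rho_D(t)\ge\res_{\mc Q}(D)$ for every actual cause $t$, with equality iff $t$ lies in a minimum solution. Finally, the solutions that contain $t$ are the solutions for $D\sm\{t\}$ with $t$ added.\bx

\pf{Proposition~\ref{pro:union}}
For a nested $q$, $\res_q(D,X)$ can be computed in polynomial time for every $X$. Order the atoms $A_1,\dots,A_k$ by increasing variable sets. A tuple that fits $A_{j+1}$ determines a parent tuple for $A_j$. The matches in $D$ are the paths from level 1 to level $k$ in the resulting forest. Give a tuple weight $\infty$ if it is protected, and 1 otherwise. Its cost is its weight at level $k$, and otherwise the minimum of its weight and the total cost of its children. The answer is the total cost at level 1.

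For an $n$-tuple $\bar a$, define the {\em slice} $D_{\bar a}=\{R(\bar b)\mid\hat R(\bar a,\bar b)\in D\}$, and let $E_{\bar a}=\{(i,\bar a^c)\mid(i,c)\in E\}$. Then $\hat U$ is false iff the set of pairs $(i,\bar b)$ with $D_{\bar b}\not\models q_i$ meets every $E_{\bar a}$. For an orbit $O$ of $n$-tuples under rotation, let $\mc H_O$ be the set of inclusion-minimal hitting sets of $\{E_{\bar a}\mid\bar a\in O\}$. Call $[m]\times\{\bar a\}$ a column.

\stp{Claim.} Each $H\in\mc H_O$ is a whole column, or has at most one pair in each column.

Since $n$ is prime, $|O|$ is 1 or $n$. In the first case $H$ is a singleton. In the second, identify $O$ with $\mathbb Z_n$. A pair $(i,c)$ lies outside $E_z$ iff $c-z=2^j$ for some $j\ne i$. The differences $2^j-2^k$, for distinct $j,k\in[m]$, are distinct modulo $n$. Hence, for columns $c\ne d$, there is at most one $z$ such that both contain a pair outside $E_z$.

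Suppose $H$ contains $(i,c)$, $(i',c)$ and $(k,d)$, with $i\ne i'$ and $c\ne d$. By minimality there are $z,z'$ with $H\cap E_z=\{(i,c)\}$ and $H\cap E_{z'}=\{(i',c)\}$. Both columns contain a pair outside $E_z$, and also a pair outside $E_{z'}$. So $z=z'$, a contradiction. Thus, if $H$ has two pairs in column $c$, it lies in that column. It is then the whole column, because $E_{c-2^j}$ meets it only in $(j,c)$. This proves the claim.

\smallskip
(a) Let $U_{H,\bar a}$ be the union of the $q_i$ with $(i,\bar a)\in H$. The slices partition $D$, so
\[
\res_{\hat U}(D,X)=\sum_O\ \min_{H\in\mc H_O}\ \sum_{\bar a\in O}\res_{U_{H,\bar a}}(D_{\bar a},X_{\bar a}).
\]
Only orbits that occur in $D$ contribute, and $|\mc H_O|$ is bounded by a constant. By the claim, each $U_{H,\bar a}$ is empty, a single nested query, or $U$. With $X=\emptyset$ this gives the first reduction.

For responsibility, apply the formula to $D\sm\{t\}$ and $X=W\sm\{t\}$, as in Lemma~\ref{lem:basic}(a). Terms for $U$ arise only when $|O|=n$. A non-empty slice of $W$ is then either a match of one disjunct, or a union of matches of all of them. In the first case $X_{\bar a}$ is small. In the second, one of those matches avoids $t$, since no predicate is common to all disjuncts, and the term is $\infty$.

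(b) Fix $\bar a$ with $n$ distinct entries, and put $D$ in slice $\bar a$. In every other slice of its orbit put $|D|+1$ pairwise disjoint matches of each $q_i$. After at most $|D|$ deletions, those slices still satisfy all the $q_i$. Then $\hat U$ holds iff slice $\bar a$ satisfies $U$: each rotation requires some disjunct there, and for each $j$ some rotation requires only $q_j$. Solutions for $D$, and contingency sets in $D$ together with their causes, have size at most $|D|$. Both assertions follow.\bx

\pf{Proposition~\ref{pro:keyed}(a)}
Different values of $v$ give independent problems whose optima add up, so fix one. A small $X$ contains at most one flag, omits some root, and meets at most two groups. Try all the ways of deleting unprotected tuples from those groups. In each case make and count the deletions, protect the rest of those groups, and solve the remaining problem. There are constantly many cases, and we take the best. So we may assume that each group is wholly protected or wholly unprotected. A case with a full protected link has value $\infty$ and is discarded.

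\stp{Step 1: the roots.}
If two or more roots are absent, only the disjuncts (\ref{eq:full}) can hold. If exactly $G_p$ is absent, the disjuncts (\ref{eq:conf}) for this $p$ can hold too. If none is absent, all can. Let $c_0$, $c_p$ and $c_*$ be the least numbers of unprotected non-root deletions needed in these three situations. The answer is the minimum, over the sets of unprotected roots to delete, of their number plus the appropriate cost.

The term $c_*$ occurs only if all roots are in $D$. Choose then an unprotected $G_p$. The term $1+c_p$ occurs as well, and $c_*\ge c_p$. So it suffices to compute $c_0,\dots,c_9$ and, when $c_p<\infty$, to decide whether $c_*=c_p$.

\stp{Step 2: computing $c_p$.}
Call a link a {\em leaf} if $p$ is one of its states, and call all other groups {\em holders}. The $p$-target of a leaf is a holder. A leaf that is in state $p$ in $D$ is a {\em demand} on that target. If unprotected, it can be {\em cancelled}, that is, made void by one deletion.

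For a holder $g$, let $e_g$ be the least number of unprotected deletions in $g$ and its demands after which $g$ is not full and no remaining demand on it is violated. For a block we assume here that a flag is present. We compute $e_g$ by trying all subsets of $g$ and counting the violated demands.

The blocks with the same flags form a {\em family}. Let $z$ be the number of these flags in $D$, or $\infty$ if one is protected. A holder that is a link forms a family by itself, with $z=\infty$. Then
\begin{equation}\label{eq:cp}
c_p=(\text{number of full leaves})+\sum_{\text{families}}\min\Big(z,\ \sum_{g\text{ in the family}}e_g\Big).
\end{equation}
Indeed, each full leaf needs a deletion. Each family needs the stated number among its flags, holders and demands. These sets of tuples are disjoint. The bound is attained by giving every full leaf a state other than $p$. Consequently, an optimal set deletes exactly one tuple from each full leaf, is optimal on each family, and deletes nothing else. The same formula, with no leaves, gives $c_0$.

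\stp{Step 3: a normal form for the test $c_*=c_p$.}
Put $k=c_p$. Call a set of at most $k$ unprotected non-root tuples {\em good} if it is a solution. A good set is optimal for $c_p$, so it has the form just described.

Suppose first that $p\le2$ and that some link is in a state $p'\ge3$ in $D$. A good set does not touch this link, so it must leave its $p'$-target void. If that target is a non-void link, answer no if it is protected. Otherwise delete its remaining tuples and reduce $k$ by their number. (The target has only two states, so all these deletions are necessary.) Do this for all such targets. A deletion lowers $c_p$ by at most one, so still $k\le c_p$. Answer no if $k<c_p$. We continue with the new instance, again called $D$, and with $k=c_p$.

Now prescribe the following deletions in each family.
\begin{enumerate}
\item[(i)] If $z\le\sum e_g$, delete its flags.
\item[(ii)] Otherwise, for each protected holder, cancel the violated demands on it.
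\item[(iii)] Also if $z>\sum e_g$, for each unprotected holder $g$ that can be made void by deleting $e_g$ of its own tuples, do so.
\end{enumerate}
When $z>\sum e_g$, an optimal set deletes no flag of the family and spends exactly $e_g$ on each holder and its demands. Two deletions make a full holder void, and one makes any other holder void. So a holder not treated in (i)--(iii) is either full with $e_g=1$, or in a state with $e_g=0$.

We claim that, if there is a good set, then some good set makes the prescribed deletions. In a good set, replace the deletions on the families in (i), and on the holders in (ii) and (iii) with their demands, by the prescribed ones. The size is unchanged. Every group now has the state that it had before the replacement, or is void. The only exceptions are demands that are no longer cancelled. The target of such a restored demand is void, so its own assertion holds.

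The only assertion that can have become false is thus that a restored demand $g$ is void. Then $g$ is a two-state link, so $p\le2$. By the preliminary deletions, the link $l$ that makes the assertion is full in $D$. The $p$-target of $g$ is void and belongs to the same support as $g$. Change the tuple deleted from $l$, so that $l$ asserts that this target is void. Guarded links are not targets, so no other assertion is affected. This proves the claim.

Let $D^\circ$ result from the prescribed deletions. Its full groups are unprotected. By (\ref{eq:cp}) and the claim, a good set exists iff
\begin{equation}\label{eq:choice}
\text{states can be chosen for the full groups of $D^\circ$ so that all assertions hold.}
\end{equation}
A family of blocks without a protected flag has $z\le2$, and a full block has $e_g\ge1$. By (i), such a family has at most one full block in $D^\circ$. At most one flag is protected. Hence {\em either the full cores or the full shells of $D^\circ$ have distinct keys}.

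\stp{Step 4: an admissible formula.}
Which groups are void does not depend on the choices in (\ref{eq:choice}). We express (\ref{eq:choice}) over the Boolean variables of the non-void blocks, with cores restricted to their allowed assignments.
\begin{itemize}
\item A block that is already in a state contributes the unit clauses that describe it.
\item A link in state 1 or 2 contributes its assertion as a unit clause, unless the target is void.
\item A link in a state $\ge3$ contributes the empty clause, unless the target is void.
\item A full link with a void target contributes nothing. Any other full link contributes the disjunction of its assertions 1 and 2.
\end{itemize}
A shell variable $b_\ell$ occurs negatively only in the clauses $\neg b_\ell$ and $\neg b_\ell\vee\ell$. Substitute for it the largest value these permit: false if the first is present, otherwise $\ell$ if the second is present, and otherwise true. This preserves satisfiability. Remove the clauses that became true, including the clauses $\neg\ell\vee\ell$ from inner links. Then apply unit propagation, keeping the unit clauses, and answer no if the empty clause appears. The result is a $\Sigma$-formula $\Psi$ on the nodes with non-void cores. It is satisfiable iff (\ref{eq:choice}) holds.

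Consider a node with a literal $\ell$ in a remaining binary clause. The variable of $\ell$ is in no unit clause, so the core is full. The shell is full too. Otherwise there was a unit clause $\neg b_\ell$ or $b_\ell$, and the substitution would have removed this literal or produced the unit clause $\ell$. By Step 3, these nodes have distinct keys.

Finally, let $\ell\vee\ell'$ be the guard of a remaining clause. All seven groups in its support are non-void, so its nodes are in $\Psi$. If one of its inner links is in state 2, then $\ell$ or $\ell'$ is a unit clause. Otherwise $b_\ell$ was replaced by false or $\ell$, and $b_{\ell'}$ by false or $\ell'$. The clause contributed by its rule link then became a subclause of $\ell\vee\ell'$. Unit propagation always retains some subclause. So the guard is covered, and $\Psi$ is admissible. No formula that we construct depends on an oracle answer.\bx

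\pf{Proposition~\ref{pro:keyed}(b)}
Let $D$ contain all the roots, the full blocks, flags and full inner links of all nodes of $\Psi$, and the full rule links of its rule instances. For each unit clause $\ell$, remove one tuple so that the inner link of $\ell$ is in state 2. Add one more full inner link on fresh constants, and let $t_0$ be one of its two tuples. These two tuples form a match and occur in no other, so $t_0$ lies in a minimum solution.

Let $B$ be the number of full groups. Keys are distinct, so each block has two flags of its own. Every solution therefore has at least $B$ non-root tuples. A solution of size $B$ deletes one tuple from each full group and nothing else. All supports of guards then remain non-void, so all links are in state 1 or 2. Their assertions imply that the core states form a model of $\Psi$. Conversely, a model gives such a solution: set each $b_\ell$ to the value of $\ell$, and let each link select a true assertion.

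Let $t_1=G_3$. Let $\Gamma_1$ delete $t_1$, put each full link in state 1, and put each block in any state. It is a solution of size $B+1$. No solution that contains $t_1$ is smaller. The assertions follow.\bx

\pf{Lemma~\ref{lem:cert}}
(a) The field $\nit{first}$ is constant along the path. The path is non-empty, since the start and accepting states of $M$ differ. It can enter a variable $\nit{out}_{s_0}$ only by (V4). So it is a sequence of {\em sweeps}, each followed by a step (V4). A sweep visits cells $c_1,d_1,\dots,c_L,d_L$ by alternating (V2) and (V3), and follows an accepting run of the automaton.

The conditions on $\nit{succ}$ and $\nit{pred}$ put all the $c_j$ in one row, and all the $d_j$ in one row. Both sequences start in column $\nit{first}$ and follow their $\nit{next}$ fields. They have the same data. Their letters spell two consecutive configurations, with end marks exactly at position $L$.

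Let $c'_1,c'_2,\dots$ be the cells that play the role of the $c_j$ in the following sweep. By (V4), $c'_1$ has the key of $d_1$, so $c'_1=d_1$ by admissibility. Following $\nit{next}$, we obtain $c'_j=d_j$ by induction, and the end marks show that the lengths agree. In the same way, the cell in (V5) is the cell $d_1$ of the last sweep. Thus the rows spell an accepting computation of $M$, and all have the same sequence of data and the same read-only track. In particular $r=r'$.

The first row supplies $(\varphi,i)$ with $\varphi\in\mc F$, and its read-only track lists the rules of $\Lambda(\varphi,i)$. For each constant $a$ of $N(\varphi)$, some non-final configuration marks all occurrences of $a$. By (V2), the corresponding data fields all equal the second component of the name of that row. Call this constant $h(a)$. The data are then the image of $\Lambda(\varphi,i)$ under $h$. Each entry of this image is a guard in the first sweep, and so is covered. Hence $h$ is a copy, and the first entry gives $h(r_i)=r$.

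(b) Run $M$ on $(\varphi,i)$ with a sufficiently long tape. Create a row of cells for each configuration, with the entries of $\Lambda(\varphi,i)$ as data, and arbitrary data at the remaining positions. Name each row by a fresh constant together with the constant whose occurrences it marks, or any constant if it marks none. Use distinct column names, and let $\nit{next}$, $\nit{first}$, $\nit{succ}$ and $\nit{pred}$ describe this table. Take one accepting run of the automaton for each pair of consecutive rows.\bx

\pf{Proposition~\ref{pro:sd}(a)}
Let $\Psi$ be admissible.

\stp{Step 1: eliminating the cells.}
Given an assignment to the registers, a cell variable can be forced to be true by a unit clause or by (V1), and to be false by a unit clause or by (V5). The assignment extends to the cells iff no path of implications leads from a variable of the first kind to one of the second. So we can replace the cells by one clause for each pair of such clauses connected by a path. This clause is empty, is a unit clause on a register, or comes from a certificate. Answer no if it is empty.

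By Lemma~\ref{lem:cert}, a clause from a certificate has the form $r^0\vee r^1$. Call such an $r$ {\em required}, and fix for it a triple $(\varphi,i,h)$ as in the lemma.

\stp{Step 2: propagation.}
For a required $r$ with triple $(\varphi,i,h)$, the controls on the image of chain $i$ agree with $r$ in every model, because the joints are covered. They are thus non-empty. For their switches we add the four clauses saying that input and output agree. This does not change the models.

Apply unit propagation to all clauses, including those that define allowed assignments, and answer no on a conflict. We only record which variables become {\em fixed}, and remove no clauses. A register is {\em free} if neither of its variables is fixed. A switch is {\em closed} if it received the added clauses, or if a variable of its control is fixed to true. Otherwise it is {\em open}.

The input and output of a closed switch have the same fixed variables, with the same values. This also holds for the two ends of a joint whose clauses are covered. To see this, let $x\to x'$ and $x'\to x$ be covered. If the first is covered by the unit clause $\neg x$, the second forces $\neg x'$ or a conflict. If it is covered by $x'$, the second forces $x$ or a conflict. The other cases are symmetric, or have both binary clauses present. In particular, if one end of such a joint is free, then both are, and all four clauses belong to $\Psi$.

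\stp{Step 3: segments.}
Let $J$ be the graph on registers in which two registers are adjacent if they share a joint clause of $\Psi$, or are the input and output of a closed switch.

\stp{Claim.} Let $h$ be a copy of some $N(\varphi)$, with $h(r_j)$ free. Follow chain $j$ up to the first input of a switch whose image is open, or to its end if there is none. The image of this part consists of free registers and is a connected component of $J$.

By Step 2 and induction along the chain, its registers are free and its joint clauses belong to $\Psi$. So it is connected. Now take a joint clause of $\Psi$ on one side of one of its registers. The type declares a neighbor on that side. Hence the chain has a joint there, and this joint lies in our part, which is cut only inside a switch. By admissibility the neighbor is unique, so the clause stays within the image. A closed switch whose input or output is in the image has both there. This proves the claim.

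For a free required register $r$ with triple $(\varphi,i,h)$, call the component of $r$ its {\em segment}. Call $r$ {\em complete} if the images of all the switches $(i,j)$ are closed. A segment that contains a test register belongs to a complete $r$. A control that lies in a segment belongs to a switch that received added clauses.

\stp{Step 4: candidates.}
A {\em candidate} gives a value 0 or 1 to each segment, and hence to all its registers. Outside the segments, it makes a variable true iff it is fixed to true.

Each candidate satisfies all the constraints, except perhaps tests with a register in a segment. Indeed, it respects the fixed variables. A required register that is not free has exactly one true variable, by propagation. Joint clauses and the equalities of closed switches lie inside a segment, where all values agree, or outside all segments, where they hold by propagation. The control of an open switch has no variable fixed to true and lies in no segment, so it is empty. Negative clauses outside the segments hold because there was no conflict. We record that
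\begin{equation}\label{eq:closed}
\text{in every candidate, a switch is closed iff its control is non-empty.}
\end{equation}
For a switch with added clauses, this holds because the candidate satisfies the covered joints from the required register to the control.

Every model gives a common value to the registers of each segment. The candidate with those values makes true only variables that are true in the model, so it also satisfies all tests. Thus $\Psi$ is satisfiable iff some candidate satisfies all tests.

\stp{Step 5: the oracle calls.}
Let $r$ be complete, with triple $(\varphi,i,h)$, and consider any candidate. By (\ref{eq:closed}), the control of the image of each switch $(i,j)$ is non-empty. The joints give its value to $h(r_j)$ and to all the controls on the image of chain $j$. By (\ref{eq:closed}) again, {\em all} switches in the image of $N(\varphi)$ are closed. So the image of each chain $j$ carries a single value $\beta(y_j)$. The tests in the image are satisfied iff $\beta$ satisfies $\varphi$.

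Being non-empty, each $h(r_j)$ either has a variable fixed to true or lies in a segment. Let the observation $\alpha_r$ record the values in the first case; then no register of that chain is sent to a segment. In the second case, the image of chain $j$ is the whole segment, by the claim. Let $S_r$ be the set of these segments.

Indices $j<j'$ give distinct segments. Otherwise $h(r_j)=h(r_{j'})$, since a chain has only one pad with no left neighbor. By uniqueness of neighbors, the $(j+1)$st registers of the two chains would have the same image. But one is a control and the other belongs to a pad.

It follows that, as the values of the segments in $S_r$ vary, $\beta$ ranges over exactly the assignments that satisfy $\alpha_r$. Hence, if $\Psi$ is satisfiable, then $(\varphi,\alpha_r)\in\CONS(\mc F)$ for every complete $r$.

Conversely, suppose all these pairs are in $\CONS(\mc F)$. Start with any candidate and process the complete registers in turn. For each $r$, reset the segments in $S_r$ according to a model of $\varphi\wedge\bigwedge\alpha_r$. A test with a register in one of these segments belongs to the image of $N(\varphi)$, so it is now satisfied. All other tests are unaffected. Every test that meets a segment is dealt with at least once, so the final candidate satisfies all tests. The pairs $(\varphi,\alpha_r)$ are computed in polynomial time, and they are the oracle calls.\bx

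\pf{Proposition~\ref{pro:sd}(b)}
Take $N(\varphi)$ with all its joint clauses, and the certificates of Lemma~\ref{lem:cert}(b) for all $i$, with disjoint row names. Add the unit clause $r_i^b$ whenever $\alpha$ requires $y_i=b$. This formula is strict. The certificates constrain the network exactly by requiring a value for every $r_i$. These values travel along the chains, and are subject precisely to $\varphi$ and $\alpha$.\bx

\pf{Theorem~\ref{thm:main}}
Let $U_1=U_{\Sigma_{\mc F}}$ and $U_2=U_{\Sigma_{\mc G}}$, over disjoint sets of predicates. Let $U_2'$ result from adding an atom $A(v)$, with a new predicate $A$, to every disjunct of $U_2$. Put $U=U_1\vee U_2'$ and $\mc Q=\hat U$. All disjuncts of $U$ are nested, and no predicate is common to them all. Each step of the construction is effective.

\stp{Upper bounds.}
The value $\res_U(D,X)$ is the sum of the values for $U_1$ and $U_2'$. The latter is a sum over the values $a$ of $v$. If $A(a)$ is absent, the contribution is 0. If it is present and unprotected, the contribution is 1 or 0, according to whether there is a match for $a$. If it is protected, the contribution is that of $U_2$.

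By Propositions~\ref{pro:keyed}(a) and~\ref{pro:sd}(a), $\res_U(D)$ is $\le_{tt}$-reducible to $\CONS(\mc F)$. For small $X$, computing $\res_U(D,X)$ needs calls to $\CONS(\mc F)$ and $\CONS(\mc G)$. The former reduces to the latter, since $\mc F\subseteq\mc G$ and $\mc F$ is decidable in polynomial time. Proposition~\ref{pro:union}(a) gives the upper bounds for resilience and responsibility. Lemma~\ref{lem:basic}(b) gives those for $\mc{MRCD}$ and the highest responsibility. Finally, $D'\subseteq D$ is a C-repair iff $D'\not\models\mc Q$ and $|D\sm D'|=\res_{\mc Q}(D)$.

\stp{Lower bounds in (b).}
Given $(\varphi,\alpha)$, reject if $\varphi\notin\mc F$. Otherwise Propositions~\ref{pro:sd}(b) and~\ref{pro:keyed}(b) give $D,B,t_1,\Gamma_1$ over the predicates of $U_1$. Pass to $\hat D$ by Proposition~\ref{pro:union}(b). Each of the following is equivalent to $(\varphi,\alpha)\in\CONS(\mc F)$: the resilience is $B$; the copy of $t_1$ is not a most responsible cause; deleting the copy of $\Gamma_1$ does not give a C-repair.

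\stp{Lower bounds in (a).}
Map pairs with $\varphi\notin\mc G$ to a fixed negative instance. For the others, construct $D,B,t_0$ in the same way over the predicates of $U_2$, and add $A(a)$ for the single value $a$ of $v$. No contingency set for $t_0$ contains $A(a)$. So its contingency sets for $U$ are those for $U_2$ and $D$. By Lemma~\ref{lem:basic}(b), its responsibility is $1/\res_{U_2}(D)$. Proposition~\ref{pro:union}(b) preserves this value, which exceeds $1/(B+1)$ iff $(\varphi,\alpha)\in\CONS(\mc G)$.\bx

\pf{Corollaries~\ref{cor:search} and~\ref{cor:fact}}
Take a polynomial-time uniform family of circuits of fan-in two for $R$. Let $\varphi_x$ consist of unit clauses for the bits of $x$, the usual clauses that define each gate from its inputs, and a unit clause for the output. Include a tautological clause for each bit of $y$, so that all these bits occur. The class $\mc G=\{\varphi_x\}$ is decidable in polynomial time, and the models of $\varphi_x$ correspond bijectively to the solutions of $x$.

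Given the list of solutions, we evaluate the circuit on each and compare with $\alpha$. Conversely, $\CONS(\mc G)$ tells us which strings are prefixes of solutions. There are polynomially many such prefixes, so all solutions can be listed in polynomial time. If there is at most one solution, its existence and all its bits can be queried at once. Apply Theorem~\ref{thm:main} with $\mc F=\mc G$ for $\mc Q_1$, and with $\mc F=\emptyset$ for $\mc Q_2$.

For factoring, let $y$ be a canonical padded encoding of the non-decreasing list of prime factors of $x$. It is unique, and it can be checked in polynomial time because primality is in PTIME \cite{AKS}. A polynomial-time computation with a factoring oracle can be simulated in $\nit{NP}\cap\nit{coNP}$ by guessing and checking the answers. It can be simulated in $\nit{BQP}$ because factoring is in quantum polynomial time \cite{Shor}.\bx

\pf{Corollary~\ref{cor:ladder}}
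We apply Theorem~\ref{thm:main} with $\mc F=\emptyset$.

(a) Ladner's diagonalization \cite{Ladner} gives, for each decidable $L\notin P$, a set $S$ of lengths, decidable in polynomial time in unary, such that $L_S=\{w\in L\mid |w|\in S\}$ is not in $P$ and $L$ is not polynomial-time Turing reducible to $L_S$. Let $L$ be the consistency problem for all descriptions, with $(\varphi,\alpha)$ encoded by a string of length exactly $3|\varphi|$. Then $L\in\nit{NP}$, and $L_S=\CONS(\mc G)$ for $\mc G=\{\varphi\mid 3|\varphi|\in S\}$.

(b) Given a Turing machine, let $\mc G$ consist of the $\varphi$ such that the machine halts on empty input within $|\varphi|$ steps. If it never halts, $\mc G$ is empty and $\mc{RPD}(\mc Q)$ is in PTIME. If it halts, $\mc G$ contains all sufficiently long descriptions and $\mc{RPD}(\mc Q)$ is NP-complete. A separating algorithm would decide the halting problem.\bx

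\makeatletter
\def\@currentlabel{\ref{cor:ladder}}\label{cor:ladner}
\makeatother

\end{document}
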